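# Metric regularity of order q and the solvability of approximate inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaydu, Geoffroy and Jean-Alexis solve an inclusion $f(x)+G(x)\ni 0$ from $\mathbb R^n$ to $\mathbb R^m$, metrically subregular of order $q<1$, by replacing $f$ with a model of order $\mu>1/q$ enlarged by a ball of radius $M\|x-z\|^\mu$. We ask how much of this ball is needed when $f+G$ is metrically *regular* of order $q$. For Taylor models, and for all models whose error obeys a similar Lipschitz estimate, the exponent of the radius can be raised to $(\mu-1)/(1-q)$. This value is optimal in the class of mappings $G$ with closed graph. For Taylor models of smooth functions, still with $\mu q>1$, the ball can be removed for all such $G$ if and only if $n=1$. It can be removed for all equations with $n\ge m$ if and only if $m=1$ or $m=n$. It can also be removed for variational inequalities over closed convex semialgebraic sets.

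**MSC:** 49J53, 49J40, 65K15, 14P10

**Keywords:** Metric regularity of order q • Generalized equations • Successive approximations • Taylor models • Open mappings • Topological degree

## 1. Introduction

Newton's method for an inclusion makes sense only if its subproblems have solutions. The standard guarantee descends from the open mapping theorem of Graves [13] and is due to Dontchev [6]. In finite dimensions it takes the following form.

**Dontchev's theorem.**
*Let $f:\mathbb R^n\to\mathbb R^m$ have a Lipschitz continuous derivative, let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and let $f+G$ be metrically regular at $\bar x$ for $0$. Then every $x_0$ close to $\bar x$ starts a sequence which satisfies*
$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+G(x_{k+1})$$
*and converges quadratically to a zero of $f+G$.*

Geoffroy and Piétrus [12] obtained a result of this kind for more general approximations of $f$. The regularity assumption is the case $q=1$ of the following property, studied in [2, 8] among other works.

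**Definition 1.1.**
Let $q\in(0,1]$. A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with $0\in F(\bar x)$ is *$[q]$-metrically regular at $\bar x$ for $0$* if there are $\kappa,\varepsilon>0$ such that
$$d\big(x,F^{-1}(y)\big)\le\kappa\,[d(y,F(x))]^q\qquad\text{for all}\quad x\in B_\varepsilon(\bar x),\ y\in B_\varepsilon(0).\tag{1}$$
It is *$[q]$-metrically subregular* there if (1) holds for $y=0$.

Gaydu, Geoffroy and Jean-Alexis [11] treated $[q]$-metrically subregular inclusions with $q<1$, in a framework related to that of Fischer [7]. They take a model $a$ with $\|f(x)-a(z,x)\|\le M\|x-z\|^\mu$ and pass from the current point $z$ to a suitable solution $x$ of
$$0\in a(z,x)+M\|x-z\|^\mu B+G(x).\tag{2}$$
When $\mu q>1$ they obtain convergence of order $\mu q$. Solvability is built into (2): the ball absorbs the whole error of the model, so that every nearby zero of $f+G$ solves the subproblem.

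Under subregularity alone the exponent of the ball cannot be improved. For instance, the linearization $(x,\,2zx-z^2)$ of $f(x)=(x,x^2)$ has norm at least $z^2/2$ for all $x$ when $z$ is small. The paper [11] also characterizes the stronger property of $[q]$-metric regularity, but its algorithm makes no use of it. Dontchev's theorem needs no ball when $q=1$, which suggests our question: *how much of the ball in (2) is needed when $f+G$ is $[q]$-metrically regular, $q<1$ and $\mu q>1$?*

The answer has two parts. First, if the error of the model satisfies a Lipschitz estimate valid for Taylor polynomials, a radius $K\|x-z\|^\nu$ is enough, where
$$\nu=\frac{\mu-1}{1-q}.\tag{3}$$
No larger exponent works for all $G$ with closed graph, even in the plane (Theorem 3.3). Observe that $\nu>\mu$ exactly when $\mu q>1$, and that $\nu\to\infty$ as $q\to1$. Formula (3) thus connects the scheme of [11] with Dontchev's theorem, and the latter fails for every $q<1$.

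Second, for Taylor models of smooth functions we find the dimensions in which the ball can always be removed (Corollary 3.6). For general inclusions the condition is $n=1$. For equations with $n\ge m$ it is $m=1$ or $m=n$, and there are polynomial counterexamples in all other dimensions. The positive result for $m=n$ extends to every semialgebraic maximal monotone $G$. In that case the localization of the iterates used in [11], which refers to the unknown solution set, also holds automatically in a fixed neighborhood of $\bar x$.

The perturbation theorems known to us do not answer the question. He and Ng [14] proved that regularity of order $q$ is stable under perturbations which are Hölder continuous of order $1/q$; see Cuong [4] for refinements and a Newton-type application. For $q<1$, a function with that property on a ball is constant. Roubal [18] transfers solvability from a model to a perturbed inclusion under the additional assumption that certain fibers are acyclic.

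The topological part of our work is closest to the theory of open semialgebraic maps from $\mathbb R^n$ to itself. These have finite fibers and a Jacobian which does not change sign, by Gamboa and Ronga [10] for polynomials and by Đinh and Phạm [5] in the continuous definable case. Lee and Phạm [15] obtained finiteness of the solution sets of Hölder regular variational inequalities with semialgebraic data. For $q=1$, see also Fusek [9] on isolated zeros. In our setting $f$ need not be semialgebraic, and the inequality $\mu q>1$ takes the place of that assumption.

Section 2 contains a discreteness property of $[q]$-metrically regular mappings and three examples. Section 3 applies them to successive approximations.

### Notation

The norm $\|\cdot\|$ is Euclidean and $|\cdot|_\infty$ is the maximum norm. We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, and $B=B_1(0)$. The distance from $x$ to a set $C$ is $d(x,C)$, with $d(x,\emptyset)=\infty$. The graph of $F$ is $\operatorname{gph}F$, and $F$ is called *closed* if its graph is closed. From now on $0<q<1$.

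## 2. Properties and examples of $[q]$-metric regularity

For a closed mapping $F$, inequality (1) gives the following lifting property:
$$x\in B_\varepsilon(\bar x),\ \ y\in F(x),\ \ \|y'\|\le\varepsilon\quad\Longrightarrow\quad\exists\,x'\in F^{-1}(y'):\ \|x'-x\|\le\kappa\|y'-y\|^q.\tag{4}$$

We combine it with two facts from [1, Section 2.8]. A semialgebraic map does not increase dimension, and a nonempty semialgebraic set $W$ satisfies $\dim(\overline W\setminus W)<\dim W$. Recall that a map is *discrete* if all its fibers consist of isolated points.

**Proposition 2.1.**
*Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $G$ be closed, and let $F=f+G$ be $[q]$-metrically regular at $\bar x$ for $0$. Let $\mu q>1$ and assume that*

(i) *near $(\bar x,-f(\bar x))$, the graph of $G$ is semialgebraic of dimension at most $m$;*

(ii) *for each $s$ near $\bar x$ there is a semialgebraic map $P_s$ with $\|f(x)-P_s(x)\|=O(\|x-s\|^\mu)$ as $x\to s$.*

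*Then $\Phi(x,g)=f(x)+g$ is open and discrete on a neighborhood of $(\bar x,-f(\bar x))$ in $\operatorname{gph}G$. In particular, $\bar x$ is isolated in $F^{-1}(0)$.*

**Proof.** Let $\Gamma$ be the intersection of $\operatorname{gph}G$ with an open ball centered at $(\bar x,-f(\bar x))$. We take the ball so small that (i) and (ii) apply and that $\|x-\bar x\|<\varepsilon$ and $\|\Phi(x,g)\|<\varepsilon$ on $\Gamma$.

Let $(x,g)\in\Gamma$ and $y=\Phi(x,g)$. For $y'$ near $y$, the point $x'$ given by (4) yields $(x',y'-f(x'))\in\operatorname{gph}G$. This pair tends to $(x,g)$ as $y'\to y$. Hence $\Phi$ is open on $\Gamma$.

Suppose that $(s,g_0)\in\Gamma$ is not isolated in its fiber, and put $v=\Phi(s,g_0)$. Then there are $s_j\to s$ with $s_j\ne s$ and $v\in F(s_j)$. Choose a rational number $\alpha\in(1/q,\mu)$ and set
$$W=\left\{\left(t,\ \frac{\|x-s\|}{t},\ \frac{P_s(x)+g-v}{t^\alpha}\right)\ \middle|\ t>0,\ (x,g)\in\Gamma\right\}.$$
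This set is semialgebraic and $\dim W\le m+1$.

Fix $\tau>0$ and $\zeta\in\mathbb R^m$, and let $t_j=\|s_j-s\|/\tau$. For large $j$, property (4) gives $x_j\in F^{-1}(v+t_j^\alpha\zeta)$ with
$$\|x_j-s_j\|\le\kappa\|\zeta\|^q\,t_j^{\alpha q}=o(t_j).$$
Thus $\|x_j-s\|/t_j\to\tau$. The points $g_j=v+t_j^\alpha\zeta-f(x_j)$ tend to $g_0$, so $(x_j,g_j)\in\Gamma$ eventually. Moreover,
$$t_j^{-\alpha}\big(P_s(x_j)+g_j-v\big)=\zeta+O(t_j^{\mu-\alpha})\to\zeta.$$
Consequently $\overline W\setminus W$ contains $\{0\}\times(0,\infty)\times\mathbb R^m$, which has dimension $m+1$. This is a contradiction. □

Discreteness is useful because of the next classical result, whose case $m=1$ follows from strict monotonicity.

**Theorem 2.2 (Černavskiĭ [3], Väisälä [20]; see also [17, Section I.4]).**
*Let $\Omega\subset\mathbb R^m$ be a domain and let $\Phi:\Omega\to\mathbb R^m$ be continuous, open and discrete. Then $\Phi$ is sense-preserving or sense-reversing. In particular, $\deg(\Phi,D,y)\neq0$ for every bounded domain $D$ with $\overline D\subset\Omega$ and every $y\in\Phi(D)\setminus\Phi(\partial D)$.*

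We turn to the examples. In the first two, the set $F^{-1}(y)$ has a gap which moves with $y$. A narrow gap can move very fast without violating (1). A moving gap also underlies Strother's continuous set-valued map of the disc without fixed points [19]; here we need to balance its width against its speed.

Let $\mu q>1$, define $\nu$ by (3), and put $\lambda=\nu q$. Then
$$\lambda=\nu-\mu+1>1,\qquad\lambda(1-q)=(\mu-1)q.$$
For $y\in\mathbb R^2$ let $\rho(y)=|y|_\infty^{1/\mu}$ and $\gamma(y)=y_1|y|_\infty^{1/\mu-1}$, with $\gamma(0)=0$. Define a closed mapping $F:\mathbb R^2\rightrightarrows\mathbb R^2$ by
$$F^{-1}(y)=\big\{(\xi,|\xi|)\ \big|\ \xi\in\mathbb R,\ |\xi-\gamma(y)|\ge\rho(y)^\lambda\big\}.\tag{5}$$

**Proposition 2.3.**
*The mapping (5) is $[q]$-metrically regular at $0$ for $0$. Furthermore, there is $L>0$ such that, for $x=(\xi,|\xi|)$ and $0<\rho(y)\le1$,*
$$\rho(y)^\lambda-|\xi-\gamma(y)|\le L\,\rho(y)^{1-\mu}\,d(y,F(x)).\tag{6}$$

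**Proof.** Write $\rho=\rho(y)$, let $\Delta$ be the left side of (6), and take $y'\in F(x)$. The functions $\gamma$ and $\rho(\cdot)^\lambda$ are locally Lipschitz away from the origin and positively homogeneous of degrees $1/\mu$ and $\lambda/\mu$. Since $\lambda>1$ and $\rho\le1$, there is a constant $L\ge2$ such that $\|y-y'\|\le\rho^\mu/2$ implies
$$\Delta\le|\rho^\lambda-\rho(y')^\lambda|+|\gamma(y)-\gamma(y')|\le L\rho^{1-\mu}\|y-y'\|.$$
If $\|y-y'\|>\rho^\mu/2$, then $\Delta\le\rho\le2\rho^{1-\mu}\|y-y'\|$. This proves (6).

Inequality (1) is trivial if $F(x)=\emptyset$ or $y\in F(x)$. For $\|y\|\le1$, the remaining case is $x=(\xi,|\xi|)$, $y\neq0$ and $\Delta>0$. Then $d(x,F^{-1}(y))\le\sqrt2\,\Delta$. Combining (6) with $\Delta\le\rho^\lambda$, we get
$$\Delta=\Delta^{1-q}\Delta^q\le\rho^{\lambda(1-q)}L^q\rho^{(1-\mu)q}[d(y,F(x))]^q=L^q[d(y,F(x))]^q.\qquad\square$$

The second example has scalar values. For $j\ge1$ put $\epsilon_j=8^{-j}$ and $\omega_j=\frac14\epsilon_j^{q/(1-q)}$. Define a closed mapping $F:\mathbb R^2\rightrightarrows\mathbb R$ by
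$$F^{-1}(y)=\big\{(\xi,0)\ \big|\ |\xi|\le1,\ \ |\xi+2-y/\epsilon_j|\ge\omega_j\ \text{ for all } j\big\}.\tag{7}$$

**Proposition 2.4.**
*The mapping (7) is $[q]$-metrically regular at $0$ for $0$.*

**Proof.** The $j$-th condition can fail at some $\xi\in[-1,1]$ only if $3/4<y/\epsilon_j<13/4$. For a given $y$, this happens for at most one $j$.

Let $x=(\xi,0)$ with $|\xi|\le1/2$, let $y\notin F(x)$, and let $j$ be the index of the violated condition. Moving $\xi$ by $\Delta=\omega_j-|\xi+2-y/\epsilon_j|\le1/4$ in the appropriate direction gives a point of $F^{-1}(y)$. For every $y'\in F(x)$,
$$\Delta\le\min\{\omega_j,\ |y-y'|/\epsilon_j\}\le\omega_j^{1-q}\epsilon_j^{-q}|y-y'|^q\le|y-y'|^q.\qquad\square$$

The last example is single-valued. To picture it, take $\psi=0$ below. For fixed $w$, the image of $h(\cdot,\cdot,w)$ is the plane with a thin cusp removed, and the cusp turns as $w$ varies.

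**Proposition 2.5.**
*Let $\psi$ be a real $\mathcal C^1$ function near $0$ with $\psi(0)=0$ and $\psi'(\xi)=O(|\xi|^5)$. Then*
$$h(u,\xi,w)=\big(u^4-\xi^2,\ \ u^5+w\,(u^4-\xi^2-\psi(\xi))\big)$$
*is $[1/5]$-metrically regular at $0$ for $0$.*

**Proof.** All points are taken close to the origin, and the constants in $O(\cdot)$ depend only on $\psi$. Given $x=(u,\xi,w)$ and $y$, put $\delta=\|y-h(x)\|$. We must find a preimage of $y$ at distance $O(\delta^{1/5})$ from $x$.

We first correct the component $h_1$. Choose $\tilde u,\tilde\xi$ with
$$\tilde u^4=u^4+\delta,\qquad\tilde\xi^2=\xi^2+\delta+h_1(x)-y_1,\qquad u\tilde u\ge0,\qquad\xi\tilde\xi\ge0.$$
This is possible because $0\le\delta+h_1(x)-y_1\le2\delta$. The point $\tilde x=(\tilde u,\tilde\xi,w)$ satisfies $h_1(\tilde x)=y_1$ and $\|\tilde x-x\|=O(\delta^{1/4})$. On each side of $0$, the power $u^5$ is a Lipschitz function of $u^4$, and $\psi(\xi)$ is a Lipschitz function of $\xi^2$. Hence $h_2(\tilde x)-y_2=O(\delta)$.

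It is therefore enough to assume $h_1(x)=y_1$ and $|h_2(x)-y_2|=\sigma^5$, with $\sigma>0$ small, and to find a preimage at distance $O(\sigma)$. Put $b=y_1-\psi(\xi)$. If $|b|\ge\sigma^4$, it suffices to change $w$ by at most $\sigma$.

Assume $|b|<\sigma^4$. Since $\xi^2+\psi(\xi)=u^4-b$ and $\psi(\xi)=O(\xi^6)$, we have
$$\xi^2\le2(u^4+\sigma^4),\qquad|y_1|\le\sigma^4+O\big((u^4+\sigma^4)^3\big).\tag{8}$$
For $\tau^4\ge y_1$ let $\eta(\tau)=\pm\sqrt{\tau^4-y_1}$, with a fixed sign chosen so that $\eta(u)=\xi$. Then $h_1(\tau,\eta(\tau),\cdot)\equiv y_1$.

*Case $|u|>3\sigma$.* By (8), $|y_1|\le u^4/50$. For $|\tau-u|\le\sigma$ it follows that $|y_1|\le\tau^4/2$, whence $\eta(\tau)=O(\tau^2)$ and $\eta'(\tau)=O(|\tau|)$. On this interval,
$$\frac{d}{d\tau}h_2(\tau,\eta(\tau),w)=5\tau^4+O(|\tau|^{11})\ge\sigma^4.$$
So the value $y_2$ is attained there, at a point within $O(\sigma)$ of $x$.

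*Case $|u|\le3\sigma$.* Now (8) gives $\xi=O(\sigma^2)$ and $|y_1|\le2\sigma^4$. Also
$$|y_2-wy_1|\le|u|^5+|w\psi(\xi)|+\sigma^5\le245\sigma^5.$$
Let $u_0=\max\{y_1,0\}^{1/4}\le2\sigma$ and consider the two arcs
$$x_\pm(\tau)=(\pm\tau,\ \eta(\tau),\ w\mp u_0),\qquad u_0\le\tau\le4\sigma.$$
They lie within $O(\sigma)$ of $x$, and $h_1=y_1$ on both.

The function $h_2$ takes the same value at $x_+(u_0)$ and $x_-(u_0)$. Indeed, these points coincide if $y_1\le0$, and both values equal $wy_1$ if $y_1>0$. The values of $h_2$ on the two arcs therefore form an interval. This interval contains $y_2$, because $0\le u_0y_1\le4\sigma^5$ and
$$h_2(x_\pm(4\sigma))-wy_1=\pm(1024\sigma^5-u_0y_1)+O(\sigma^{12}).\qquad\square$$

## 3. Successive approximations of $[q]$-metrically regular inclusions

### Problem statement

We study the inclusion
$$f(x)+G(x)\ni0,\tag{9}$$
where $f:\mathbb R^n\to\mathbb R^m$ is continuous and $G:\mathbb R^n\rightrightarrows\mathbb R^m$ is closed. Put $F=f+G$ and $S=F^{-1}(0)$, and fix $\bar x\in S$.

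A *model of order $\mu>1$* is a map $a:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, continuous in its second variable, whose error $e_z(x)=f(x)-a(z,x)$ satisfies
$$\|e_z(x)\|\le M\|x-z\|^\mu\qquad\text{for all}\quad x,z\in B_\varepsilon(\bar x)\tag{10}$$
for some $M,\varepsilon>0$. We use the same $\varepsilon$ in (1) and (10). We call the model *Lipschitzian* if, in addition,
$$\|e_z(x)-e_z(x')\|\le M\max\{\|x-z\|,\|x'-z\|\}^{\mu-1}\|x-x'\|\qquad\text{for all}\quad x,x',z\in B_\varepsilon(\bar x).\tag{11}$$

Suppose that the derivative of order $p\ge1$ of $f$ is locally Hölder continuous with exponent $\beta\in(0,1]$. The *Taylor model of degree $p$* takes for $a(z,\cdot)$ the Taylor polynomial of degree $p$ of $f$ at $z$. It is Lipschitzian of order $\mu=p+\beta$, since $e_z(z)=0$ and $\|De_z(x)\|=O(\|x-z\|^{\mu-1})$. For $\mathcal C^\infty$ functions we take $\mu=p+1$.

### Iterative procedure for solving (9)

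Let $\pi_z$ be any point of $S$ nearest to $z$. For $K\ge0$ and $\theta\ge\mu$, let $Z_{K,\theta}(z)$ be the set of points $x$ such that
$$0\in a(z,x)+K\|x-z\|^\theta B+G(x)\qquad\text{and}\qquad\|x-\pi_z\|\le\|z-\pi_z\|.$$
The first condition is equivalent to $d(e_z(x),F(x))\le K\|x-z\|^\theta$. We consider the iteration
$$x_{k+1}\in Z_{K,\theta}(x_k).\tag{12}$$
The method of [11] is the case $(K,\theta)=(M,\mu)$. For $K=0$ we write $Z_0(z)$ and speak of the *exact subproblem*
$$0\in a(z,x)+G(x).\tag{13}$$
We say that (12) is *locally well defined* if $Z_{K,\theta}(z)\ne\emptyset$ for all $z$ near $\bar x$.

### Local behavior of the method

The first lemma reduces convergence to solvability. Its argument comes from [11, Lemma 3.2 and Theorem 3.3] and is included for completeness.

**Lemma 3.1.**
*Let $F$ be $[q]$-metrically subregular at $\bar x$ for $0$, and let $a$ be a model of order $\mu>1/q$. If (12) is locally well defined, then for $x_0$ near $\bar x$ the iteration can always be continued, and every resulting sequence converges with order at least $\mu q$ to a point of $S$.*

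**Proof.** Put $C=\kappa(M+K)^q2^{\mu q}$. Choose $\delta>0$ such that $3\delta\le\min\{\varepsilon,1\}$, $C\delta^{\mu q-1}\le1/2$, and $Z_{K,\theta}$ has nonempty values on $B_\delta(\bar x)$.

Let $z\in B_\delta(\bar x)$ and $x\in Z_{K,\theta}(z)$. Then $\|x-z\|\le2d(z,S)$ and $d(0,F(x))\le(M+K)\|x-z\|^\mu$. Hence
$$d(x,S)\le C\,d(z,S)^{\mu q}\le\tfrac12d(z,S).$$
If $x_0\in B_{\delta/5}(\bar x)$, induction shows that the steps have total length at most $4d(x_0,S)$ and that the iterates stay in $B_\delta(\bar x)$. They converge to some $x^*\in S$, and
$$\|x_{k+1}-x^*\|\le4d(x_{k+1},S)\le4C\|x_k-x^*\|^{\mu q}.\qquad\square$$

To solve the subproblems we use the correction procedure of Graves [13]. For $q<1$ it need not converge, but it halves the residual as long as the residual exceeds a certain level.

**Lemma 3.2.**
*Let $F$ be $[q]$-metrically regular at $\bar x$ for $0$, and let $a$ be a Lipschitzian model of order $\mu>1/q$. Put $K_0=4^\nu(2\kappa M)^{1/(1-q)}$. Then $Z_{K_0,\nu}(z)\neq\emptyset$ for all $z$ near $\bar x$.*

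**Proof.** Let $r=\|z-\pi_z\|\le\|z-\bar x\|$. If $r=0$, take $x=z$. Otherwise, for $z$ close enough to $\bar x$,
$$B_{2r}(z)\subset B_\varepsilon(\bar x),\qquad M(2r)^\mu\le\varepsilon,\qquad\frac{\kappa M^qr^{\mu q}}{1-2^{-q}}\le\frac r2.\tag{14}$$
By (11), $e_z$ is Lipschitz on $B_{2r}(z)$ with constant $\ell=M(2r)^{\mu-1}$. Put $\delta_*=(2\kappa\ell)^{1/(1-q)}$.

Starting from $(u_0,y_0)=(\pi_z,0)$, we construct pairs $(u_j,y_j)\in\operatorname{gph}F$ with
$$u_j\in B_{r/2}(\pi_z),\qquad\delta_j:=\|e_z(u_j)-y_j\|\le2^{-j}Mr^\mu.$$
We stop as soon as $\delta_j\le\delta_*$. If $\delta_j>\delta_*$, set $y_{j+1}=e_z(u_j)$ and use (4) to choose $u_{j+1}\in F^{-1}(y_{j+1})$ with $\|u_{j+1}-u_j\|\le\kappa\delta_j^q$. By (14),
$$\|u_{j+1}-\pi_z\|\le\kappa\sum_{i\le j}\delta_i^q\le\frac r2.$$
Consequently,
$$\delta_{j+1}=\|e_z(u_{j+1})-e_z(u_j)\|\le\ell\kappa\delta_j^q=\tfrac12\delta_*^{1-q}\delta_j^q\le\tfrac12\delta_j,$$
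which completes the induction step.

Since $\delta_*>0$, the construction stops at some $x=u_j$. This point lies in $B_{r/2}(\pi_z)$, so $\|x-z\|\ge r/2$. Therefore
$$d(e_z(x),F(x))\le\delta_*=(2\kappa M)^{1/(1-q)}(2r)^\nu\le K_0\|x-z\|^\nu.\qquad\square$$

We can now give the first part of the answer.

**Theorem 3.3.**
*Let $0<q<1$, $\mu q>1$ and $\nu=(\mu-1)/(1-q)$.*

(i) *Let $f+G$ be $[q]$-metrically regular at $\bar x$ for $0$, and let $a$ be a Lipschitzian model of order $\mu$. For $\theta=\nu$ and $K\ge K_0$, the iteration (12) is locally well defined. All its sequences starting near $\bar x$ converge with order at least $\mu q$ to solutions of (9).*

(ii) *There are an inclusion (9) with $n=m=2$, $[q]$-metrically regular at $0$ for $0$, a Lipschitzian model of order $\mu$, and $c>0$ such that*
$$d\big(0,a(z,x)+G(x)\big)\ge c\,\|x-z\|^\nu\qquad\text{whenever}\quad z=(0,-t),\ \ t>0,\ \ \|x-z\|\le1.\tag{15}$$
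*For this inclusion, (12) is not locally well defined if $\theta>\nu$, whatever $K$ may be, nor if $\theta=\nu$ and $K<c$. When $\mu$ is an integer, $f$ is a polynomial and $a$ is its Taylor model of degree $\mu-1$. When $q$ and $\mu$ are rational, $G$ is semialgebraic.*

**Proof.** Assertion (i) follows from Lemmas 3.1 and 3.2.

For (ii), let $f(x)=x_2^{\mu-1}x$ if $\mu$ is an integer, and $f(x)=|x|_\infty^{\mu-1}x$ otherwise. Take $F$ from (5) and put
$$G=F-f,\qquad a(z,x)=f(x)-f(x-z).$$
Regularity holds by Proposition 2.3, and $G$ is semialgebraic if $q$ and $\mu$ are rational. The function $f$ is positively homogeneous of degree $\mu$ and Lipschitz on $B$, so $e_z(x)=f(x-z)$ satisfies (10) and (11). If $\mu$ is an integer, $a(z,\cdot)$ is a polynomial of degree at most $\mu-1$ which agrees with $f$ to that order at $z$. It is thus the Taylor polynomial.

Let $z=(0,-t)$. If $G(x)=\emptyset$, then (15) holds. Otherwise $x=(\xi,|\xi|)$, and
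$$y:=e_z(x)=(|\xi|+t)^{\mu-1}\,(\xi,\ |\xi|+t).$$
It follows that $\rho(y)=|\xi|+t$ and $\gamma(y)=\xi$. In other words, $x$ lies at the center of the gap of $F^{-1}(e_z(x))$. If $\|x-z\|\le1$, then $\rho(y)\le1$ and (6) gives
$$d(e_z(x),F(x))\ge L^{-1}\rho(y)^{\lambda+\mu-1}=L^{-1}\rho(y)^\nu\ge L^{-1}2^{-\nu/2}\|x-z\|^\nu.$$
This is (15).

Finally, a point $x\in Z_{K,\theta}(z)$ would satisfy $0<\|x-z\|\le2t$. For small $t$, (15) would then give $c\le K\|x-z\|^{\theta-\nu}$, which is impossible in both of the stated cases. □

For Newton's method, $\mu=2$ and the optimal exponent is $1/(1-q)$ for every $q\in(1/2,1)$.

### Removing the ball

In certain situations a topological argument solves the exact subproblem. Condition (11) is not needed for this.

**Theorem 3.4.**
*Let $f+G$ be $[q]$-metrically regular at $\bar x$ for $0$, and let $a$ be a model of order $\mu>1/q$. Then $Z_0(z)\ne\emptyset$ for all $z$ near $\bar x$ in each of the following cases:*

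(i) $n=1$;

(ii) *$m=1$ and $G\equiv\{0\}$;*

(iii) *each $a(z,\cdot)$ is semialgebraic and, near $(\bar x,-f(\bar x))$, the graph of $G$ is a semialgebraic set and a topological manifold of dimension $m$ without boundary.*

*In case (iii) the solution $\bar x$ is isolated, and there is $\delta>0$ such that, for $z\in B_\delta(\bar x)$, every solution $x\in B_\delta(\bar x)$ of (13) belongs to $Z_0(z)$ and satisfies*
$$\|x-\bar x\|\le\kappa M^q2^{\mu q}\,\|z-\bar x\|^{\mu q}.\tag{16}$$

**Proof.** For (i) and (ii) we may assume $r=\|z-\pi_z\|>0$. Put $b=M(2r)^\mu$. For $z$ near $\bar x$ we have $B_{2r}(z)\subset B_\varepsilon(\bar x)$, $b\le\varepsilon$ and $\kappa(2b)^q<r/2$. Also $\|e_z\|\le b$ on $B_r(\pi_z)$.

(i) By symmetry we may assume $\pi_z=z+r$. Let $\|y\|\le b$. The points of $[z-r/2,z+r/2]$ are at distance at least $r/2$ from $S$, so by (4) none of them belongs to $F^{-1}(y)$. By (4) again, $F^{-1}(y)$ meets $B_{r/2}(\pi_z)$. Hence
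$$s(y)=\min\big(F^{-1}(y)\cap[z,\infty)\big)$$
is well defined and lies in $B_{r/2}(\pi_z)$.

If $\|y'\|\le b$, there is a point of $F^{-1}(y')$ within $\kappa\|y-y'\|^q<r/2$ of $s(y)$. This point lies to the right of $z$, so $s(y')\le s(y)+\kappa\|y-y'\|^q$. Exchanging $y$ and $y'$ shows that $s$ is continuous. Thus $s\circ e_z$ maps the interval $B_r(\pi_z)$ continuously into itself. It has a fixed point $x$, and $e_z(x)\in F(x)$ means that $x\in Z_0(z)$.

(ii) By (4) there are $x_\pm\in B_{r/2}(\pi_z)$ with $f(x_\pm)=\pm b$. Then $a(z,x_-)\le0\le a(z,x_+)$, so $a(z,\cdot)$ vanishes on the segment joining these points.

(iii) Proposition 2.1 applies with $P_s=a(s,\cdot)$. So $\bar x$ is isolated, and $\Phi(x,g)=f(x)+g$ is open and discrete near $\bar w=(\bar x,-f(\bar x))$ in $\operatorname{gph}G$. Choose $\delta\in(0,\varepsilon]$ such that
$$S\cap B_{2\delta}(\bar x)=\{\bar x\},\qquad\kappa M^q(2\delta)^{\mu q-1}\le\tfrac12.$$
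Every point of $B_\delta(\bar x)$ then has $\bar x$ as its only nearest point in $S$.

Suppose that $x,z\in B_\delta(\bar x)$ and $\tau e_z(x)\in F(x)$ for some $\tau\in[0,1]$. By (1) and (10),
$$\|x-\bar x\|\le\kappa M^q\|x-z\|^{\mu q}\le\tfrac12\|x-z\|\le\tfrac12\|x-\bar x\|+\tfrac12\|z-\bar x\|.$$
Hence $\|x-\bar x\|\le\|z-\bar x\|$. Then $\|x-z\|\le2\|z-\bar x\|$, and (16) follows. Taking $\tau=1$ proves the last assertion of the theorem.

It remains to prove existence. Use a chart to identify a small neighborhood of $\bar w$ in $\operatorname{gph}G$ with a domain of $\mathbb R^m$. In this chart, choose an open ball $D$ around $\bar w$ such that $\bar w$ is the only zero of $\Phi$ in $\overline D$, and $x\in B_\delta(\bar x)$ for all $(x,g)\in\overline D$. By Theorem 2.2, $\deg(\Phi,D,0)\ne0$. Consider the homotopy
$$H_\tau(x,g)=\Phi(x,g)-\tau e_z(x),\qquad\tau\in[0,1].$$
A zero of $H_\tau$ in $\overline D$ satisfies (16) and $g=\tau e_z(x)-f(x)$. All such zeros therefore tend to $\bar w$ as $z\to\bar x$, uniformly in $\tau$. For $z$ near $\bar x$, none of them lies on $\partial D$. By homotopy invariance of the degree, $H_1(x,g)=a(z,x)+g$ has a zero in $D$. □

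The restrictions on the dimensions cannot be dropped.

**Theorem 3.5.**

(i) *Let $n\ge2$, $m\ge1$, $0<q<1$ and $p\ge1$. There are a polynomial map $f$ and a closed mapping $G$ such that $f+G$ is $[q]$-metrically regular at $0$ for $0$, while (13) with the Taylor model of degree $p$ has no solution for a sequence of points $z$ tending to $0$.*

(ii) *Let $n>m\ge2$ and $p\ge5$. There are a polynomial map $f:\mathbb R^n\to\mathbb R^m$, $[1/5]$-metrically regular at $0$ for $0$, and a neighborhood $U$ of $0$ such that the Taylor model of degree $p$ satisfies*
$$\|a(z,x)\|\ge\tfrac14\,t^{5(p+1)/4}\qquad\text{for all}\quad x\in U\tag{17}$$
*whenever $z=(0,-t,0,\dots,0)$ and $t>0$ is small.*

(iii) *Let $n>m\ge2$. There are a $\mathcal C^\infty$ map $f:\mathbb R^n\to\mathbb R^m$, $[1/5]$-metrically regular at $0$ for $0$, and points $z_j\to0$ at which no Taylor polynomial of $f$ of degree $p\ge5$ has a real zero.*

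**Proof.** Put $N=p+1$. The Taylor polynomials of degree $p$ of the functions $v^N$ and $wv^N$ at $(v,w)=(-t,0)$ are $-A_1$ and $p\,wA_2$ respectively, where
$$A_1=(v+t)^N-v^N,\qquad A_2=\frac{Nt(v+t)^p-A_1}{p}.$$
Both $A_1$ and $A_2$ are homogeneous polynomials of degree $N$ in $(v,t)$, and both equal $t^N$ when $v=0$.

(i) First let $(n,m)=(2,1)$. Take $f(x)=x_2^N(2-x_1/p)$ and $G=F-f$, with $F$ given by (7). Regularity holds by Proposition 2.4. For $z=(0,-t)$, the formulas above give
$$e_z(\xi,0)=t^N(2+\xi).$$
If $t^N=\epsilon_j$, this value violates the $j$-th condition in (7) for every $\xi$. Hence (13) has no solution. In higher dimensions, use $(f(x_1,x_2),0,\dots,0)$ and $G(x_1,x_2)\times\mathbb R^{m-1}$.

For (ii) and (iii) it suffices to treat $(n,m)=(3,2)$, with $x=(u,v,w)$. The general case follows by appending the components $x_4,\dots,x_{m+1}$ and leaving any further variables unused.

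(ii) Let
$$f(u,v,w)=\Big(u^4-v^2+v^N,\ \ u^5+w\Big(u^4-v^2-\frac{v^N}{p}\Big)\Big).$$
The substitution $\xi=v\sqrt{1-v^{N-2}}$ is a local diffeomorphism. It turns $f$ into the map of Proposition 2.5 with $\psi(\xi)=(1+1/p)v^N$. Since $N\ge6$, the map $f$ is $[1/5]$-metrically regular at $0$ for $0$.

Its Taylor model at $z=(0,-t,0)$ has components
$$a_1=u^4-v^2-A_1,\qquad a_2=u^5+w(u^4-v^2-A_2).$$
Let $|w|\le1$ and let $R=v^2+t^N$ be small. Since $|v|\le R^{1/2}$ and $t\le R^{1/N}$,
$$A_i-t^N=O\big(|v|t^p+|v|^N\big)=O\big(R^{3/2-1/N}\big)=O(R^{4/3}),\qquad i=1,2.$$
Therefore
$$a_1=u^4-R+O(R^{4/3}),\qquad a_2-wa_1=u^5+O(R^{4/3}).$$
Suppose that $\|a(z,x)\|\le R^{5/4}/4$. The first relation gives $|u|^5=(1+o(1))R^{5/4}$ as $R\to0$. The second gives $|u|^5\le(1/2+o(1))R^{5/4}$. These are incompatible for small $R$. Since $R\ge t^N$, we obtain (17).

(iii) Let $\chi\ge0$ be a $\mathcal C^\infty$ function which is flat at $0$ and equals a positive constant $c_j$ near each point $2^{-j}$. A sum of disjoint rescaled bumps with heights $c_j=2^{-j^2}$ will do. Put
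$$f(u,v,w)=\big(u^4-v^2-\chi(v),\ \ u^5+w(u^4-v^2-\chi(v))\big).$$
The local diffeomorphism $\xi=v\sqrt{1+\chi(v)/v^2}$ reduces $f$ to the map of Proposition 2.5 with $\psi=0$. At $z_j=(0,2^{-j},0)$, every Taylor polynomial of degree $p\ge5$ equals
$$\big(u^4-v^2-c_j,\ \ u^5+w(u^4-v^2-c_j)\big).$$
At a zero we would have $u=0$ and $v^2=-c_j$, which is impossible. □

Together, the last two theorems give the second part of the answer.

**Corollary 3.6.**
*Consider the problems (9) in which $f$ is $\mathcal C^\infty$, the mapping $f+G$ is $[q]$-metrically regular at $\bar x$ for $0$ for some $q\in(0,1)$, and $a$ is a Taylor model of degree $p$ with $(p+1)q>1$. The exact iteration $x_{k+1}\in Z_0(x_k)$ is locally well defined*

(i) *for all such problems in dimensions $(n,m)$ if and only if $n=1$;*

(ii) *for all such problems with $G\equiv\{0\}$ in dimensions $n\ge m$ if and only if $m=1$ or $m=n$;*

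(iii) *for all such problems in which $G$ is maximal monotone and semialgebraic, in particular when $G$ is the normal cone mapping of a closed convex semialgebraic set.*

*Whenever it is locally well defined, it converges locally with order at least $(p+1)q$.*

**Proof.** By Minty's theorem [16], the graph of a maximal monotone mapping in $\mathbb R^n$ is homeomorphic to $\mathbb R^n$. So Theorem 3.4(iii) covers (iii), including the case $G\equiv\{0\}$ with $m=n$. The other assertions follow from Theorems 3.4 and 3.5 and Lemma 3.1. □

The case $n<m$ is omitted in (ii) because the image of a smooth map then has measure zero, so that (1) cannot hold.

**Remark 3.7.**
The condition $\mu q>1$ in Theorem 3.4 cannot be weakened to $\mu q\ge1$. The function $x^3$ is $[1/3]$-metrically regular at $0$ for $0$, but its Taylor model $x^3-(x-z)^3$, of order $\mu=3$, has no real zero when $z\neq0$.

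The optimality in Theorem 3.3 concerns the class of closed mappings $G$. We have not determined the best exponent in the smaller class of smooth equations with $n>m\ge2$. For $q=1/5$ and $p\ge5$, Theorem 3.3(i) and estimate (17) place it between $5p/4$ and $5(p+1)/4$.
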